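# Sample moments are not enough: performance analysis and selection of large mean-variance portfolios with balanced sample weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-variance selection of $M$ assets from $N$ independent, identically distributed observations when $M/N\to c\in(0,1)$. Standardized portfolio returns are assumed to have bounded moments of every order. The dependence across assets and the conditioning of the covariance matrix are otherwise unrestricted. We first show that the sample mean and covariance can lose essentially all the value of the data. For every $c$ there is a family of skewed markets, with unrestricted factor loadings, on which no function of these two statistics guarantees a positive expected return with limiting probability above one half. We then compute possibly negative observation weights from one regularized concave program. Whenever a fourth-moment spectral radius stays below one, they remove the bias of the portfolio, and we obtain deterministic equivalents and consistent estimators of its out-of-sample performance. Over markets whose multivariate kurtosis index is at most $\kappa_0$, with $\kappa_0>1$ and $\kappa_0c<1$, the weighted minimum variance portfolio attains the variance inflation $1/(1-\kappa_0c)$, which is asymptotically minimax among all rules. For rules based on sample moments the worst-case inflation is at least $1/(4(1-\kappa_0c)^2)$, with limiting probability at least one half. A positive limiting Sharpe ratio can be guaranteed if $\kappa_0c<1$ and cannot if $\kappa_0c>1$.

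## I. Introduction

### A. Background and research motivations

The optimal portfolio of Markowitz [2] depends on the return distribution only through its mean and covariance. Most remedies for estimation risk accordingly start from the sample versions of these moments. They combine sample portfolios [3], correct them by a parametric bootstrap [4], or shrink the sample eigenvalues [5].

Rubio, Mestre and Palomar [1] considered a second device, a weight for each observation. For Gaussian returns and given weights, they found the limiting out-of-sample performance when $M$ and $N$ are comparable. They also estimated it consistently and proposed to calibrate the weights. This raises a question that the independent Gaussian model cannot answer, since the sample moments are sufficient there. Can weights achieve something that no processing of the sample moments can, and which weights should be used?

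The proportional-regime theory of portfolios mostly assumes that quadratic forms in the returns concentrate (see [6] for a recent example), or that returns are elliptical [7]. Neither assumption covers markets in which turbulent periods have their own mean or correlation structure. Results without such assumptions cover smaller dimensions. The robust portfolios of [8] need $M\log M/N$ to be small. In misspecified regression, the bias of least squares is removed for $M=o(N^{2/3})$, up to logarithms, in [9], and for $M\log^2N=o(N)$ in [10]. These two works need only finitely many moments and obtain root-$N$ inference, which we do not pursue.

The closest precedent for our weights comes from randomized linear algebra. The inversion bias studied in [11] is corrected in [12] by rescaling sampled rows with factors of the form $1/(1-\ell)$. There $\ell$ is computed from the known full matrix, and the sample is large enough to keep $\ell$ below one. Here $\ell$ depends on the unknown covariance and may exceed one. The equations that we use to recover it resemble the adaptive TAP conditions of [13].

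### B. Contributions and structure of the work

All results concern independent, identically distributed returns under the moment condition (As1) below.

Theorem 1 shows that any nonconstant bounded volatility factor that is positive on a fraction of periods exceeding $c$ can hide the sign of an asset's alpha from the sample moments, if the loadings of that asset are unrestricted.

Theorem 2 is the main positive result. Under a spectral condition on fourth moments, data-driven *balanced weights* give an asymptotically unbiased portfolio, with or without shrinkage. The theorem gives its limiting performance and an estimator of that performance. It requires no independent components, no ellipticity and no bound on the condition number.

Theorem 3 shows that, over a kurtosis class, the range of validity cannot be enlarged by any rule and the balanced minimum variance portfolio is minimax.

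Section II defines the weights and Section III states the theorems. Section IV gives markets in which the sample moments do not reveal the direction of the trade while balanced weights capture almost the whole Sharpe ratio. Section V concludes. The proofs are in the appendices.

## II. Data model and problem formulation

### A. Returns and performance measures

Let $y_1,\dots,y_N$ be independent copies of a vector $y\in\mathbb R^M$ of excess returns, with mean $\mu$ and nonsingular covariance $\Sigma$. The law of $y$, which we call the market, may depend on $N$. Put
$$\mathsf{SR}(w)=\frac{\mu^Tw}{\sqrt{w^T\Sigma w}},\qquad s=\sqrt{\mu^T\Sigma^{-1}\mu},\qquad \mathsf{VI}(w)=\frac{w^T\Sigma w}{\min_{\mathbf 1^Tw'=1}w'^T\Sigma w'},$$
with $\mathsf{SR}(0)=0$. Thus $s$ is the maximal Sharpe ratio. The variance inflation $\mathsf{VI}$ is used for portfolios with $\mathbf 1^Tw=1$.

A *rule* is a sequence of measurable, possibly randomized maps from samples to portfolios. It is a *two-moment rule* if it uses only the sample mean $\hat\mu$ and the sample covariance $\hat\Sigma$. The constructions of [3]–[5] are of this kind. Cross-validated and Tyler-type rules in general are not.

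Let $\Delta(y)=1+(y-\mu)^T\Sigma^{-1}(y-\mu)$. The *kurtosis index* is
$$\kappa=\sup_{p}\frac{\mathbb E[\Delta(y)p(y)^2]}{M\,\mathbb E[p(y)^2]},$$
where $p$ ranges over nonzero affine functions. It is the normalized top eigenvalue of a kurtosis matrix of the type introduced in [14]. It tends to $1$ for Gaussian returns, and to $\mathbb E\tau^2/(\mathbb E\tau)^2$ for Gaussian scale mixtures with variance factor $\tau$.

### B. Weighted sampling and shrinkage

Let $x\in\mathbb R^M$ and $r\in\mathbb R$ be known affine functions of $y$. Let $\Theta=\mathbb E[xx^T]$ be nonsingular, and let $D\succeq0$ be a deterministic shrinkage matrix, possibly zero. Define
$$\beta_*=(\Theta+D)^{-1}\mathbb E[xr],\qquad \varepsilon=r-x^T\beta_*,\qquad \sigma^2=\mathbb E\varepsilon^2,$$
and assume $\sigma>0$. Two choices with $D=0$ are of particular interest.

- **Maximal Sharpe ratio** [15]. Take $r=1$ and $x=y$. Then $\beta_*$ is a positive multiple of $\Sigma^{-1}\mu$.
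- **Minimum variance** [16]. Let $r$ be the return of the last asset, $x^0\in\mathbb R^{M-1}$ its differences with the other returns, and $x=(1,x^0)$. Up to a constant, $r-x^T\beta$ is the return of a fully invested portfolio, and $\beta_*$ minimizes its variance.

Weights $t_1,\dots,t_N$ produce the estimate
$$\beta(t)=\Big(D+\frac1N\sum_nt_nx_nx_n^T\Big)^{-1}\frac1N\sum_nt_nx_nr_n .$$

### C. Balanced weights

The following identity motivates the construction. Let $\beta_{(n)}$ be the estimate without observation $n$, and let $Q_{(n)}$ be the inverse matrix in its definition. By the Sherman–Morrison formula, the normal equations are
$$D\beta(t)=\frac1N\sum_n\omega_nx_n\big(r_n-x_n^T\beta_{(n)}\big),\qquad \omega_n=\frac{t_n}{1+t_nx_n^TQ_{(n)}x_n/N}.$$
The out-of-sample residual of observation $n$ therefore enters with weight $\omega_n$ rather than $t_n$. Equal nominal weights discount turbulent periods. We want $\omega_n=1$ for every $n$.

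Let $X=N^{-1/2}[x_1,\dots,x_N]$ and $S=XX^T$, and set
$$\Pi=I-X^T(S+D)^{-1}X,\qquad A(h)=I-\Pi^{1/2}\operatorname{diag}(h)\,\Pi^{1/2}.$$
For $t_n=1/(1-h_n)$ one has $\omega_n=[\Pi^{1/2}A(h)^{-1}\Pi^{1/2}]_{nn}$. The equations $\omega_n=1$ are thus the stationarity conditions of the concave function $\sum_nh_n+\log\det A(h)$.

We regularize this program as follows. Fix $\alpha>0$ and put
$$L=N^\alpha,\qquad \eta=L^{-3},\qquad \zeta=L^{-28},\qquad z=1-\mathrm i\eta .$$
Let $F$ be the logarithm on $[\zeta,\infty)$, continued by its tangent line below $\zeta$. Define
$$\hat h\in\operatorname*{arg\,max}_{h\in[0,L]^N}J(h),\qquad J(h)=\sum_nh_n+\operatorname{tr}F(A(h)),\tag{1}$$
$$\hat t_n=\frac{z}{z-\hat h_n},\qquad \hat\beta=\operatorname{Re}\beta(\hat t).\tag{2}$$
Ties are broken by least norm, and $\hat\beta=0$ if $S+D$ is singular. We call $\hat\beta$ the *balanced estimate*. The small imaginary part keeps the problem invertible when the numbers $1-\hat h_n$ have both signs.

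## III. Main results: limits of sample moments and optimal weighting

We use the following hypotheses. No constant in them depends on $N$.

**(As1)** For each $q\ge2$ there is $K_q$ such that $\|p(y)\|_{L^q}\le K_q\|p(y)\|_{L^2}$ for all affine $p$.

**(As2)** $N\to\infty$ and $M/N$ is bounded.

**(As3)** With $\tilde x=(\Theta+D)^{-1/2}x$,
$$\rho:=\frac1N\sup_{\|B\|_F\le1}\mathbb E\big[(\tilde x^TB\tilde x)^2\big]\le\rho_0<1 .$$

### A. What the sample moments lose

Let $M/N\to c\in(0,1)$. Fix the law of a pair $(\tau,f)$, where $\tau\ge0$ is bounded, $\mathbb P(\tau>0)>c$, and $f$ is nonconstant with all moments finite. Let $g\sim\mathcal N(0,I_{M-1})$ be independent of the pair. For $\varsigma=\pm1$, $m\in\mathbb R$ and $b\in\mathbb R^{M-1}$, consider the market
$$y=\big(\sqrt\tau\,g,\ \sqrt\tau\,b^Tg+m+\varsigma f\big).\tag{3}$$
These markets satisfy (As1) uniformly in $(\varsigma,m,b)$. Let $\delta>0$ solve $\mathbb E[(1+\delta\tau)^{-1}]=1-c$, and put $\omega=(1+\delta\tau)^{-1}$.

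**Theorem 1** (*Failure of two-moment rules*).

(a) *If $\mathbb Ef\cdot\mathbb E[\omega f]<0$ and $m=0$, then for any $\varsigma$ and $b$ the portfolio $\hat\Sigma^{-1}\hat\mu$ has negative expected return with probability tending to one.*

(b) *If $\mathbb E[\omega f]=0\ne\mathbb Ef$, there is a sequence $m_N\to0$ such that every two-moment rule $\hat w$ satisfies*
$$\liminf_{N\to\infty}\ \sup_{\varsigma,\ |m|\le m_N,\ b}\ \mathbb P(\mu^T\hat w\le0)\ge\tfrac12 .$$

*Proof:* See Appendix B. ∎

If $\tau$ is nonconstant, both cases occur with $f$ equal to $\tau$ minus a suitable constant. Part (a) holds already for $b=0$. Part (b) uses large loadings, and hence ill-conditioned covariance matrices.

### B. Asymptotic performance of balanced portfolios and its estimation

On real symmetric matrices define
$$\mathcal L(B)=\frac1N\mathbb E\big[(\tilde x^TB\tilde x)\,\tilde x\tilde x^T\big],\qquad \mathcal M=\sum_{k\ge0}\mathcal L^k .$$
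The map $\mathcal L$ preserves the semidefinite order. It is self-adjoint with norm $\rho$ for the Frobenius inner product. The same fourth-moment map appears in the analysis of least-mean-squares filters [17]. Put
$$v=\frac1N\mathbb E\big[\varepsilon^2\,\tilde x^T\mathcal M(\tilde\Theta)\tilde x\big],\qquad \tilde\Theta=\mathbb E[\tilde x\tilde x^T].$$

**Theorem 2** (*Deterministic equivalents and consistent estimators*). *There is an absolute constant $\alpha_0>0$ such that the following hold for $0<\alpha\le\alpha_0$ under (As1)–(As3).*

(a) *For deterministic vectors $a$ with $a^T(\Theta+D)^{-1}a\le1$, we have $a^T(\hat\beta-\beta_*)=o_P(\sigma)$.*

(b) $(\hat\beta-\beta_*)^T\Theta(\hat\beta-\beta_*)=v+o_P(\sigma^2)$.

(c) *For $k=1,2$ and a new observation $(x,r)$,*
$$\frac1N\sum_n\Big(\operatorname{Re}\big[\hat t_n\big(r_n-x_n^T\beta(\hat t)\big)\big]\Big)^k=\mathbb E\big[(r-x^T\hat\beta)^k\,\big|\,\hat\beta\big]+o_P(\sigma^k).$$

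*Proof:* See Appendix C. ∎

From now on we fix $\alpha\in(0,\alpha_0]$. In the Sharpe ratio problem, let $\vartheta=\mu^T\Theta^{-1}\mu=s^2/(1+s^2)$, so that $\sigma^2=1-\vartheta$. If $s$ stays away from zero and infinity, parts (a) and (b) give
$$\mathsf{SR}(\hat\beta)=\frac{\vartheta}{\sqrt{\vartheta(1-\vartheta)+v}}+o_P(1).\tag{4}$$
By part (c), the weighted in-sample residuals estimate the realized mean and variance of this portfolio.

**Remark 1.** The proof uses (As1) only for linear functions of $(x,r)$. Theorem 2 therefore applies to any misspecified linear or ridge regression that satisfies the three hypotheses. With shrinkage, (As3) can also hold when $M>N$.

### C. Minimax selection and the sharp range of validity

Fix $\kappa_0>1$, let $M/N\to c\in(0,1)$, and put $\gamma=\kappa_0c$. A sequence of markets is *admissible* if it satisfies (As1) and has $\kappa\le\kappa_0$ for large $N$. The balanced portfolios below use $D=0$ and do not require knowledge of $\kappa_0$.

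**Theorem 3** (*Minimax selection*).

(a) *Let $\gamma<1$. Along every admissible sequence, the balanced minimum variance portfolio satisfies*
$$\mathsf{VI}\le\frac1{1-\gamma}+o_P(1).$$
*If $s$ stays away from zero and infinity, the balanced maximal Sharpe ratio portfolio satisfies*
$$\mathsf{SR}\ge s^2\sqrt{\frac{1-\gamma}{s^2+\gamma}}-o_P(1).$$

(b) *Let $T<1/(1-\gamma)$ if $\gamma<1$, and let $T$ be any finite number otherwise. For every rule there is an admissible sequence along which $\mathbb P(\mathsf{VI}>T)\to1$.*

(c) *Let $\gamma<1$. For every two-moment rule there is an admissible sequence along which*
$$\liminf\ \mathbb P\Big(\mathsf{VI}>\frac1{4(1-\gamma)^2}\Big)\ge\frac12 .$$

(d) *Let $\gamma>1$ and $s>0$. For every rule there is an admissible sequence with maximal Sharpe ratio $s$ along which $\mathsf{SR}\to0$ in probability.*

*Proof:* See Appendix D. ∎

**Remark 2.** The bounds in (a) are the classical Gaussian limits for sample portfolios, with $c$ replaced by $\kappa_0c$. Part (b) shows that the variance bound is minimax. We do not claim that the constant in the Sharpe ratio bound is minimax.

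## IV. An explicit illustration

Fix $0<c<\gamma<1$. In (3), let $\tau$ be Bernoulli with mean $\pi=c/\gamma$, so that $\omega=1-\gamma\tau$. Take
$$f=\tau-\frac{\pi(1-\gamma)}{1-c}.$$
Then $\mathbb E[\omega f]=0<\mathbb Ef$, and Theorem 1(b) applies. By (20) in Appendix D, $\kappa M/N\le\gamma+o(1)$, so Theorem 2 applies too.

The functions of $\tau$ form a plane in which $\omega$ is orthogonal to $f$. For $|m|\le m_N$, the residual of $r=1$ on $y$ is therefore $\varepsilon=k\omega+o(1)$, where $k=\mathbb E\omega/\mathbb E\omega^2$. Since $\operatorname{Var}\omega=c(\gamma-c)$,
$$s^2\to\frac{c(\gamma-c)}{(1-c)^2},\qquad \vartheta(1-\vartheta)\to k^2c(\gamma-c).$$
The leverage $\ell=x^T\Theta^{-1}x/N$ satisfies $\mathbb E[\varepsilon^2\ell]\to k^2c(1-\gamma)^2$, so (19) gives $v\le k^2c(1-\gamma)+o(1)$. By (4), uniformly over the family,
$$\frac{\mathsf{SR}(\hat\beta)}{s}\ge\sqrt{\frac{\gamma-c}{1-c}}-o_P(1).$$
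For every $c$, this fraction tends to one as $\gamma\uparrow1$. With $c=0.1$ and $\gamma=0.91$, the balanced portfolio earns over 94% of the maximal Sharpe ratio in the limit. On the same family, the worst-case probability that a two-moment rule trades in the right direction is asymptotically at most one half.

## V. Conclusions

When assets and observations are comparable in number, observation weights can recover information that the sample moments have lost. Equalizing the effective weights removes the bias of the portfolio and gives minimax variance over kurtosis classes, up to the point where every rule fails.

Our proofs need independent observations and moments of all orders. The exponents in (1)–(2) were chosen for the proof, and we have not examined finite-sample tuning. Serial dependence and polynomial tails are not covered.

## Appendix A. Technical preliminaries

### A. Normalization and conventions

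The construction is equivariant under invertible linear changes of $x$, with $D$ transformed accordingly, and it is linear in $r$. In this appendix and in Appendix C we may therefore assume $\Theta+D=I$ and $\sigma=1$. Write $\ell(x)=\|x\|^2/N$, $\ell_n=\ell(x_n)$ and $\Lambda=\operatorname{diag}(\ell_n)$. The letter $K$ denotes constants that depend only on the hypotheses.

By Cauchy–Schwarz, $\|\mathcal L(B)\|\le K\|B\|_F/\sqrt N$. Hence $\|\mathcal L^k(B)\|\le K\rho^{k-1}\|B\|$ for $k\ge1$, and $\|\mathcal M(B)\|\le K\|B\|$.

We write $U\lesssim V$, or $U=\tilde O(V)$, if for every $\iota>0$ the probability of $\|U\|>N^\iota V$ decays faster than any power of $N$. Such bounds survive unions over polynomially many events. Whenever we integrate one, the variable has moments bounded by powers of $N$, so the bound holds in each $L^q$ up to a factor $N^\iota$.

We use the matrix Bernstein inequality [20] in the following form. If $a_1,\dots,a_n\in\mathbb R^M$ are independent copies of $a$, with $\|a\|^2\le R$ and $\mathbb E[aa^T]\preceq I$, then
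$$\mathbb P\Big(\Big\|\frac1n\sum_ja_ja_j^T-\mathbb E[aa^T]\Big\|>t\Big)\le2M\exp\Big(-\frac{nt^2}{2R(1+t)}\Big).$$
Together with (As1) and truncation, this gives
$$|a^Tx_n|\lesssim\|a\|,\qquad \ell_n\lesssim1,\qquad|\varepsilon_n|\lesssim1,\qquad\|X\|\lesssim1,\tag{5}$$
where $a$ is any vector independent of observation $n$. If $U_n$ does not depend on observation $n$, Burkholder's inequality gives, for $q\ge2$,
$$\|U-\mathbb EU\|_{L^q}\le C_q\sqrt N\max_n\|U-U_n\|_{L^q}.\tag{6}$$

In this appendix $\eta=N^{-\iota_0}$, for any fixed $\iota_0\in(0,\alpha_1]$, and $z=1-\mathrm i\eta$. The symbol $\psi$ denotes $N^{-1/2}\eta^{-C}$, where the absolute constant $C$ may increase from line to line. The absolute constant $\alpha_1$ is chosen so that each of these finitely many quantities is at most $\eta^{10}$.

### B. A resolvent with an explicit limit

For $\chi\in[\eta,1]$, define
$$P=(1+\chi)\mathcal M(I),\qquad \bar Q=I-\mathrm i\eta P,\qquad \bar\omega(x)=\frac1{1-\mathrm i\eta(1+x^TPx/N)},$$
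$$D_\eta=\bar Q^{-1}-\mathbb E[\bar\omega(x)xx^T].$$
Since $P-\mathcal L(P)=(1+\chi)I$, expansion in $\eta$ gives $\operatorname{Re}D_\eta=D+O(\eta^2)$ and $\operatorname{Im}D_\eta=\eta(D+\chi I)+O(\eta^3)$. Thus
$$D_\eta=D/z+\mathrm i\eta\chi I+O(\eta^2),\qquad \operatorname{Im}D_\eta\succeq\tfrac12\eta\chi I.\tag{7}$$
Let
$$\mathcal G=\begin{pmatrix}zI-\Lambda&X^T\\X&-D_\eta\end{pmatrix}^{-1},\qquad Q=\big(D_\eta+X(zI-\Lambda)^{-1}X^T\big)^{-1}.$$
The lower right block of $\mathcal G$ is $-Q$. By (7), $\|\mathcal G\|\le2\eta^{-2}$ and $\operatorname{Im}Q\preceq0$. Let $Q_n$ be $Q$ with observation $n$ deleted. Then
$$\omega_n:=\mathcal G_{nn}=\frac1{z-\ell_n+x_n^TQ_nx_n/N},\qquad |\omega_n|\le\frac1\eta,\qquad Q=Q_n-\frac{\omega_n}NQ_nx_nx_n^TQ_n.\tag{8}$$

**Lemma 1.** *We have $\omega_n=1+\tilde O(\eta)$, and every column of $\mathcal G$ has squared norm $\tilde O(1/\chi)$.*

*Proof:* Put $\hat Q=\mathbb EQ$ and $\hat\omega(x)=(z-\ell(x)+x^T\hat Qx/N)^{-1}$. By (5), (6) and (8), $a^T(Q-\hat Q)a'\lesssim\psi$ for deterministic unit vectors, and the same holds with $Q_n$ in place of $Q$. Conditioning on $x_n$ gives $\omega_n=\hat\omega(x_n)+\tilde O(\psi)$.

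Test the identity $I=D_\eta Q+N^{-1}\sum_n\omega_nx_nx_n^TQ_n$ against unit vectors and take expectations. This yields
$$\|\hat Q-Q'\|\le\psi,\qquad Q'=\big(D_\eta+\mathbb E[\hat\omega xx^T]\big)^{-1}.$$
By construction $1/\bar\omega=z-\ell+x^T\bar Qx/N$, so
$$Q'-\bar Q=Q'\,\mathbb E\Big[\hat\omega\bar\omega\,\frac{x^T(\hat Q-\bar Q)x}{N}\,xx^T\Big]\bar Q.\tag{9}$$

We now use a quantitative form of the half-plane contraction principle of [19]. Let $\hat V,V',\bar V$ be minus the imaginary parts of $\hat Q,Q',\bar Q$. Then
$$V'=Q'\big(\operatorname{Im}D_\eta+\mathbb E[\operatorname{Im}\hat\omega\,xx^T]\big)Q'^*,\qquad \bar V=\bar Q^*\big(\operatorname{Im}D_\eta+\mathbb E[\operatorname{Im}\bar\omega\,xx^T]\big)\bar Q=\eta P .$$
Since $\|Q'^{-1}\|\le K/\eta$, we have $V'\succeq\eta^4I/K$. Hence $\hat V\succeq\eta^4I/K$ and $V'\preceq(1+\psi)\hat V$. Also $|\hat\omega|^2x^T\hat Vx/N\le\operatorname{Im}\hat\omega$, and likewise for $\bar\omega$ and $\bar V$. Finally, $\bar Q^*(\operatorname{Im}D_\eta)\bar Q\succeq(\eta/K)\bar V$.

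Let $\mathfrak d=\|\hat V^{-1/2}(\hat Q-\bar Q)\bar V^{-1/2}\|$. Cauchy–Schwarz in (9) gives
$$|a^*(Q'-\bar Q)a'|\le\mathfrak d\,(a^*V'a)^{1/2}\big((1-\eta/K)\,a'^*\bar Va'\big)^{1/2}.$$
Thus $\mathfrak d\le(1+\psi)(1-\eta/K)^{1/2}\mathfrak d+\psi$, and so $\|\hat Q-\bar Q\|\le\psi$.

It follows that $\omega_n=\bar\omega(x_n)+\tilde O(\psi)=1+\tilde O(\eta)$, and that every diagonal entry of $\mathcal G$ has imaginary part $\tilde O(\eta)$. The column bound follows because (7) implies $\frac12\eta\chi\,\mathcal G^*\mathcal G\preceq\operatorname{Im}\mathcal G$. ∎

### C. Spectral and stability estimates

Write $A_0=A(\ell_1,\dots,\ell_N)$, and let $n_-$ count negative eigenvalues.

**Lemma 2.** (a) *$\|(S+D)^{-1}\|\lesssim1$. This remains true after deleting a given set of at most $\sqrt N$ observations.* (b) *$n_-(A_0)\lesssim\eta N$.*

*Proof:* For $\theta\in[0,1]$, let
$$H_\theta=\begin{pmatrix}I-\theta^2\Lambda&\theta X^T\\\theta X&\theta^2\Theta-I\end{pmatrix}.$$
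The proof of Lemma 1 applies uniformly to the vector $\theta x$ with shrinkage matrix $I-\theta^2\Theta$. With $\chi=1$, it gives a matrix within $K\eta$ of $H_\theta$ whose inverse has squared Frobenius norm $\tilde O(N)$. Therefore
$$\#\{\text{eigenvalues of }H_\theta\text{ in }[-\eta,\eta]\}\lesssim\eta^2N.\tag{10}$$

(a) Let $S'$ be the sample second moment of the first $N'=\lceil(1+\rho_0)N/2\rceil$ observations, and $S''$ that of the others. The first group satisfies (As3) with constant $2\rho_0/(1+\rho_0)$. Let $\mathcal E$ be the spectral subspace of $S'+D$ for $[0,\eta^2]$, and let $H_1'$ be the matrix $H_1$ of this group. For $w\in\mathcal E$,
$$\|H_1'(0,w)\|^2=w^TS'w+\|Dw\|^2\le\eta^2\|w\|^2 .$$
Hence $\dim\mathcal E\lesssim\eta^2N$ by (10).

The projections of the remaining observations on $\mathcal E$ have squared norms $\tilde O(\eta^2N)$. Condition on the first group, truncate, and apply the Bernstein inequality. Outside an event of superpolynomially small probability, $S''+D$ is at least $1/2$ as a quadratic form on $\mathcal E$, and its norm is at most $\eta^{-2}$.

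Write a unit vector as $w=w_1+w_2$, with $w_1\in\mathcal E$ and $w_2\perp\mathcal E$. If $\|w_2\|\ge\eta/4$, then $w^T(S'+D)w\ge\eta^4/16$. Otherwise
$$\|(S''+D)^{1/2}w\|\ge\|w_1\|/\sqrt2-1/4\ge1/4 .$$
Thus $S+D\succeq\eta^4I/K$. The exponent $\iota_0$ can be arbitrarily small, which proves the bound. Deleting $\sqrt N$ observations preserves the hypotheses, with a slightly larger $\rho_0$.

(b) By (5), $\sup_\theta\|\partial_\theta H_\theta\|\lesssim1$. Take a grid of mesh $\eta N^{-\iota}$. Between neighbouring grid points, only eigenvalues counted in (10) can change sign. Since $n_-(H_0)=M$, we obtain $n_-(H_1)-M\lesssim\eta N$.

The matrix $H^\flat=H_1+\operatorname{diag}(\Lambda,0)$ has Schur complement $-(S+D)$. It therefore has $M$ negative eigenvalues, and the upper left block of its inverse is $\Pi$. Border $H^\flat$ by the columns $(\Lambda^{1/2},0)^T$ and an identity block, and compute the inertia by both Schur complements. This gives
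$$n_-(H_1)=M+n_-(I-\Lambda^{1/2}\Pi\Lambda^{1/2})=M+n_-(A_0).\qquad∎$$

For $h\in\mathbb R^N$, possibly data dependent, put
$$\mathcal H(h)=\begin{pmatrix}zI-\operatorname{diag}(h)&X^T\\X&-D/z\end{pmatrix}.$$

**Lemma 3.** *If $S+D$ is nonsingular, so is $\mathcal H(h)$. The upper left block of its inverse is $\Pi^{1/2}(A(h)-\mathrm i\eta I)^{-1}\Pi^{1/2}$. Simultaneously for all $h$,*
$$\|\mathcal H(h)^{-1}\|\lesssim(1+\|h\|_\infty)^2/\eta .$$

*Proof:* Suppose that $\mathcal H(h)(u,e)=(a,a')$. The imaginary part of the quadratic form and a combination of the two block equations give, respectively,
$$\eta\|u\|^2\le\|u\|\|a\|+\|e\|\|a'\|,\qquad (S+D)e=X\big(a+\operatorname{diag}(h)u\big)-za'.$$
These relations imply injectivity. With (5) and Lemma 2(a), they imply the norm bound. If $a'=0$, substituting for $e$ gives $zu=\Pi(a+\operatorname{diag}(h)u)$, which yields the block formula. ∎

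The last lemma gives the program (1) enough curvature.

**Lemma 4.** *We have $\max_n\Pi_{nn}^{-1}\lesssim1$ and, for every $\iota>0$,*
$$\mathbb E\sup_{\|d\|_\infty\le1}\Big(-\sum_{n\ne m}d_nd_m\Pi_{nm}^2\Big)=O(N^{1-1/120+\iota}).$$

*Proof:* For an index set $\mathcal I$ of size $k\le\sqrt N$, let $R=(D+N^{-1}\sum_{n\notin\mathcal I}x_nx_n^T)^{-1}$. Lemma 2(a) gives $\|R\|\lesssim1$, and the Woodbury formula gives $\Pi_{\mathcal I\mathcal I}=(I+X_{\mathcal I}^TRX_{\mathcal I})^{-1}$. The case $k=1$ proves the first claim.

Now take $k=\lfloor N^{1/10}\rfloor$. The off-diagonal entries of $X_{\mathcal I}^TRX_{\mathcal I}$ are $\tilde O(N^{-1/2})$. Expanding the inverse around its diagonal gives, for distinct $n,m\in\mathcal I$,
$$N\Pi_{nm}^2=q_nq_mW(x_n,x_m)+\tilde O(k^2N^{-1/2}),\qquad W(x,x')=(x^TRx')^2/N,$$
where $q_n=(1+x_n^TRx_n/N)^{-2}\le1$. The full sum over pairs is $N(N-1)/(k(k-1))$ times the average of the sums over all sets $\mathcal I$. By exchangeability, and after absorbing $q_n$ into $d_n$, it suffices to show that for a fixed $0\preceq R\preceq I$,
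$$\mathbb E\sup_{\|d\|_\infty\le1}\Big(-\frac1{k^2}\sum_{n\ne m\le k}d_nd_mW(x_n,x_m)\Big)\le Kk^{-1/12}.\tag{11}$$

We split the kernel, in the spirit of [21]. Each $L^q$ norm of $W$ is bounded, and its integral operator $\mathcal W$ is positive semidefinite. For $\theta\in(0,1)$, let
$$W_1(x,x')=\big\langle W(x,\cdot),(\mathcal W+\theta)^{-1}W(x',\cdot)\big\rangle .$$
This kernel is positive semidefinite and $\mathbb EW_1(x,x)\le K/\theta$. Its contribution to (11) is therefore at most $K/(\theta k)$.

The remainder $W_2=W-W_1$ represents $\theta\mathcal W(\mathcal W+\theta)^{-1}$. Its operator norm is at most $\theta$, its $L^2$ norm at most $K$, and its $L^4$ norm at most $K/\theta$. Let $\mathbf W$ have off-diagonal entries $W_2(x_n,x_m)/k$ and zero diagonal. Separating closed walks with four distinct vertices from the others gives
$$\mathbb E\operatorname{tr}\mathbf W^4\le K\theta^2+K\theta^{-4}/k .$$
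The choice $\theta=k^{-1/6}$ proves (11). ∎

## Appendix B. Proof of Theorem 1

Here and in Appendix D we use two standard facts about a $k\times n$ standard Gaussian matrix $G$ with $k/n\to\phi\in(0,1)$. The least eigenvalue of $GG^T$ exceeds a constant multiple of $n$, except with exponentially small probability. Also, $\operatorname{tr}(GG^T)^{-1}\to\phi/(1-\phi)$ in probability.

### A. The sample intercept

Let $\Pi_g$ be the residual projection for the regressors $\sqrt{\tau_n}g_n$. Let $R=(N^{-1}\sum_m\tau_mg_mg_m^T)^{-1}$, and let $R_n$ omit term $n$. Since $\mathbb P(\tau>t)>c$ for some $t>0$, we have $\max_n\|R_n\|=O_P(1)$. Concentration of Gaussian quadratic forms and the bound $|\operatorname{tr}(R_n-R)|\le\|R_n\|$ give, uniformly in $n$,
$$[\Pi_g]_{nn}=\frac1{1+\tau_ng_n^TR_ng_n/N}=\frac1{1+\tau_n\operatorname{tr}R/N}+o_P(1).$$
The identity $\operatorname{tr}\Pi_g=N-M+1$ then forces $\operatorname{tr}R/N\to\delta$.

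Let $f,f'$ have finite moments and a fixed joint law with $\tau$, the triple being independent of $g$. Changing the signs of the $g_n$ multiplies $[\Pi_g]_{nm}$ by a product of two signs. Averaged over these signs, the square of $\sum_{n\ne m}f_nf'_m[\Pi_g]_{nm}$ is at most $\sum_n(f_n^4+f_n'^4)=O_P(N)$. Therefore
$$\frac1N\sum_{n,m}f_nf'_m[\Pi_g]_{nm}\to\mathbb E[\omega ff']\quad\text{in probability}.\tag{12}$$

Regress $f$ on $(1,\sqrt\tau g)$. Denote the intercept, slope and mean squared residual by $\hat a$, $\hat e$ and $\hat q$. By (12) and the Frisch–Waugh formula, $\hat a\to\mathbb E[\omega f]/\mathbb E\omega$, and $\hat q$ has a positive limit.

In market (3), $\mu^Tw=w_M(m+\varsigma\mathbb Ef)$. Block inversion shows that the last coordinate of $\hat\Sigma^{-1}\hat\mu$ is $(m+\varsigma\hat a)/\hat q$. This proves (a).

### B. Hiding the sign

In case (b), $\hat a\to0$. Choose $m_N\to0$ and $B_N\to\infty$ so that $\hat a/m_N\to0$ and $\|\hat e\|/B_N\to0$ in probability. Independently, draw $\varsigma$ uniformly, $m$ uniformly on $[-m_N,m_N]$, and $b\sim\mathcal N(0,B_N^2I)$.

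The pair $(\hat\mu,\hat\Sigma)$ is a function of the sample moments of $\sqrt\tau g$ and of
$$(m+\varsigma\hat a,\ \ b+\varsigma\hat e,\ \ \hat q).$$
Conditionally on all $(\tau_n,f_n,g_n)$, its laws under $\varsigma=1$ and $\varsigma=-1$ are at total variation distance at most
$$|\hat a|/m_N+\|\hat e\|/B_N=o_P(1).\tag{13}$$
For large $N$, the event $\mu^T\hat w>0$ requires $\hat w_M\mathbb Ef$ to have sign $\varsigma$. By (13), its average probability is at most $1/2+o(1)$. This proves (b). ∎

## Appendix C. Proof of Theorem 2

Take $\alpha_0=\min(\alpha_1/56,\,1/1680)$. Then Appendix A applies with any of $\eta$, $\zeta$ and $\zeta^2$ as its small parameter, and $\zeta^{1/2}\ge N^{-1/120}$.

### A. The program recovers the population leverages

Write $\boldsymbol\ell=(\ell_n)_{n\le N}$. We show that, for every $\iota>0$,
$$\|\hat h-\boldsymbol\ell\|^2/N=O_P(N^\iota L^2\zeta^{1/2}).\tag{14}$$

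Use Appendix A with both $\eta$ and $\chi$ equal to $\zeta$. By (7), $\mathcal H(\boldsymbol\ell)-\mathcal G^{-1}=O(\zeta^2)$. The resolvent identity and Lemmas 1 and 3 give
$$[\mathcal H(\boldsymbol\ell)^{-1}]_{nn}=\omega_n+\tilde O(\zeta^{-1}\zeta^2\zeta^{-1/2})=1+\tilde O(\zeta^{1/2}).$$
Let $\nu_n$ be the spectral measure of $A_0$ at the $n$th column of $\Pi^{1/2}$. Taking real and imaginary parts,
$$\int\frac{\lambda\,d\nu_n}{\lambda^2+\zeta^2}=1+\tilde O(\zeta^{1/2}),\qquad\int\frac{\zeta\,d\nu_n}{\lambda^2+\zeta^2}\lesssim\zeta^{1/2}.$$
Lemma 2(b), with parameter $\zeta^2$, gives $\sum_n\nu_n((-\infty,0))\lesssim\zeta^2N$.

We have $F'(\lambda)=1/\max(\lambda,\zeta)$ and $\partial_nJ(\boldsymbol\ell)=1-\int F'\,d\nu_n$. The quantity $|F'(\lambda)-\lambda/(\lambda^2+\zeta^2)|$ is at most $2\zeta/(\lambda^2+\zeta^2)$ for $\lambda\ge0$, and at most $2/\zeta$ for $\lambda<0$. Consequently
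$$\|\nabla J(\boldsymbol\ell)\|_1\lesssim\zeta^{1/2}N,\qquad\sum_n\nu_n((-\infty,2\zeta))\lesssim\zeta N.\tag{15}$$

By (5), $\boldsymbol\ell$ is feasible in (1) except with superpolynomially small probability. Let $d=\hat h-\boldsymbol\ell$, so that $\|d\|_\infty\le L$ and $\nabla J(\hat h)^Td\ge0$. Let $(\hat\lambda_i,\hat v_i)$ and $(\lambda_j,v_j)$ be the eigenpairs of $A(\hat h)$ and $A_0$. Then
$$L\|\nabla J(\boldsymbol\ell)\|_1\ge\big(\nabla J(\boldsymbol\ell)-\nabla J(\hat h)\big)^Td=\sum_{i,j}(\hat v_i^Tv_j)^2\big(F'(\hat\lambda_i)-F'(\lambda_j)\big)(\lambda_j-\hat\lambda_i).$$
Every summand is nonnegative, and all eigenvalues lie in $[1-L,1]$.

If $\lambda_j\ge2\zeta$, then $|F'(\hat\lambda_i)-F'(\lambda_j)|\ge|\lambda_j-\hat\lambda_i|$. For $\hat\lambda_i\ge\zeta$, this holds because both eigenvalues are at most one. For $\hat\lambda_i<\zeta$, it holds because $1/(2\zeta)\ge L$. Since $A_0-A(\hat h)=\Pi^{1/2}\operatorname{diag}(d)\Pi^{1/2}$, the double sum is at least
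$$\sum_{j:\lambda_j\ge2\zeta}\|(A_0-A(\hat h))v_j\|^2\ \ge\ \sum_{n,m}d_nd_m\Pi_{nm}^2-L^2\sum_n\nu_n((-\infty,2\zeta)).$$
With (15), this gives $\sum_{n,m}d_nd_m\Pi_{nm}^2\lesssim L^2\zeta^{1/2}N$. Lemma 4 and Markov's inequality now give (14).

### B. Performance with the population leverages

Return to $\eta=L^{-3}$ and take $\chi=\eta$. Let $b_*=\mathbb E[x\varepsilon]=D\beta_*$, so that $\|b_*\|\le1$. With $\boldsymbol\varepsilon=(\varepsilon_n)_{n\le N}$, define
$$(u/\sqrt N,\ e)=\mathcal G\,(\boldsymbol\varepsilon/\sqrt N,\ b_*/z).$$
Equivalently,
$$(z-\ell_n)u_n+x_n^Te=\varepsilon_n,\qquad\frac1N\sum_nx_nu_n-D_\eta e=b_*/z.\tag{16}$$
Let $e_n$ solve this system without observation $n$, and put $u_n^\circ=\varepsilon_n-x_n^Te_n$. Then
$$u_n=\omega_nu_n^\circ,\qquad e-e_n=Q_nx_nu_n/N .$$
The norm bound on $\mathcal G$ gives $\|e\|,\|e_n\|\lesssim\eta^{-2}$. Hence $\|e-e_n\|\lesssim\psi$, and $a^T(e-e_n)\lesssim\|a\|\psi/\sqrt N$ for $a$ independent of observation $n$. By (6), linear and quadratic forms in $(\operatorname{Re}e,\operatorname{Im}e)$ with bounded norms lie within $\tilde O(\psi)$ of their means.

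Define $\xi_n=x_nu_n^\circ-b_*+\Theta e_n$. It has mean zero given the other observations. We have $|u_n^\circ|\lesssim1+\|e\|$ and, by Lemma 1, $\omega_n=1+\tilde O(\eta)$. Inserting these in (16), and using $\|X\|\lesssim1$ and $\Theta+D=I$, we get
$$e=\frac1N\sum_n\xi_n+\tilde O\big(\eta(1+\|e\|)\big).\tag{17}$$

Let $B$ be real symmetric with bounded norm. Let $e_{12}$ omit observations 1 and 2, and define $\xi_1',\xi_2'$ by using $e_{12}$ in place of $e_1,e_2$. Conditional centering gives
$$\mathbb E[\xi_1^*B\xi_2]=\mathbb E\big[(\xi_1-\xi_1')^*B(\xi_2-\xi_2')\big].$$
The vector $\xi_1-\xi_1'=-(x_1x_1^T-\Theta)(e_1-e_{12})$ equals $x_1$ times a scalar $\tilde O(\psi)$, plus a vector $\tilde O(\psi)$. The same holds with index 2. Since $x_1^TBx_2\lesssim\sqrt N$, the expectation is $\tilde O(\sqrt N\psi^2)$, which is $O(\psi)$ after enlarging $C$.

For the diagonal terms,
$$\frac1N\mathbb E[\xi_1^*B\xi_1]=\frac1N\mathbb E\big[x_1^TBx_1\,|\varepsilon_1-x_1^Te_1|^2\big]+O(\psi).$$
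Let $\mathfrak m=1+\mathbb E\|e\|^2$. By (17), $\|\mathbb Ee\|=o(\sqrt{\mathfrak m})$. The vector $\mathbb E[(x^TBx/N)\varepsilon x]$ has bounded norm, so the mixed term in the square is $o(\sqrt{\mathfrak m})$. Combining these estimates,
$$\mathbb E\big[e^*(B-\mathcal L(B))e\big]=\frac1N\mathbb E[\varepsilon^2x^TBx]+o(\mathfrak m).$$
The choice $B=\mathcal M(I)$ shows that $\mathfrak m=O(1)$. By concentration, $\|e\|\lesssim1$, and so $\max_n|u_n|\lesssim1$.

The real part of $\xi_n$ is obtained by replacing $e_n$ with $\operatorname{Re}e_n$. The same calculation therefore applies to the real part of (17). Taking $B=\mathcal M(\Theta)$ and using concentration, we find, for deterministic $\|a\|\le1$,
$$a^T\operatorname{Re}e=o_P(1),\qquad(\operatorname{Re}e)^T\Theta\operatorname{Re}e=v+o_P(1).\tag{18}$$

For $k=1,2$, put $\mathcal R_k(w)=\mathbb E(\varepsilon-x^Tw)^k$ and $Y_n=(\operatorname{Re}u_n^\circ)^k-\mathcal R_k(\operatorname{Re}e_n)$. Each $Y_n$ is $\tilde O(1)$ and is centered given the other observations. Replacing $e_1$ by $e_{12}$ changes $Y_1$ by $\tilde O(\psi)$ and makes it uncorrelated with $Y_2$. Hence $N^{-1}\sum_nY_n\to0$ in $L^2$, and
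$$\frac1N\sum_n(\operatorname{Re}u_n)^k=\mathcal R_k(\operatorname{Re}e)+o_P(1).$$

### C. Transfer to the estimated weights

Let $\hat e=\beta(\hat t)-\beta_*$ and $z\hat u_n=\hat t_n(r_n-x_n^T\beta(\hat t))$. The normal equations read
$$\mathcal H(\hat h)\,(\hat u/\sqrt N,\ \hat e)=(\boldsymbol\varepsilon/\sqrt N,\ b_*/z).$$
Subtract (16), and use Lemma 3, (7) and (14). For every $\iota>0$,
$$\frac{\|\hat u-u\|}{\sqrt N}+\|\hat e-e\|=O_P\Big(N^\iota\frac{L^2}\eta\big(L\zeta^{1/4}+\eta^2\big)\Big)=O_P(N^\iota/L).$$
This tends to zero for $\iota<\alpha$. Parts (a) and (b) follow from (18). Part (c) follows from the last display of the previous subsection and $z\to1$. ∎

## Appendix D. Proof of Theorem 3

### A. The guarantees

The quantity $\Delta(y)$ is the supremum of $p(y)^2/\mathbb Ep^2$ over affine $p$. Restricting $p$ to linear functions of $x$ gives $\ell:=x^T\Theta^{-1}x/N\le\Delta/N$. With $\gamma_N=\kappa M/N$, it follows that $\mathcal L(I)\preceq\gamma_NI$. Order preservation then gives $\|\mathcal L^k(B)\|\le\gamma_N^k\|B\|$. For $\gamma_N<1$, therefore,
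$$\rho\le\gamma_N,\qquad v\le\frac{\mathbb E[\varepsilon^2\ell]}{1-\gamma_N}\le\frac{\gamma_N\sigma^2}{1-\gamma_N}.\tag{19}$$
In the minimum variance problem, $\sigma^2$ is the minimal variance. The realized variance is at most $\sigma^2+(\hat\beta-\beta_*)^T\Theta(\hat\beta-\beta_*)$, so Theorem 2(b) gives the first bound in (a). Substituting (19) in (4) gives the second.

### B. Lower bounds for all rules

Let $\tau$ be Bernoulli with mean $\pi\in(0,1)$. Each market below, like those of Section IV, is an invertible affine image of $\sqrt\tau g$ and at most two further variables. These have a fixed joint law with $\tau$, are jointly with $\tau$ independent of $g$, and have all moments. Such markets satisfy (As1), and $\Delta$ equals $\tau\|g\|^2/\pi$ plus a variable with bounded moments. Since $\operatorname{Var}\|g\|^2\le2M$, Cauchy–Schwarz gives
$$\kappa\le1/\pi+O(M^{-1/2}).\tag{20}$$
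They are therefore admissible if $\pi>1/\kappa_0$. Let $G$ collect the vectors $g_n$ with $\tau_n=1$, and let $g_0$ be an independent standard normal variable.

For (b), we use the usual Gaussian prior argument for least squares (see [18]). Take $\pi>\max(c,1/\kappa_0)$, $x^0=\sqrt\tau g$ and $r=\sqrt\tau(b^Tg+g_0)$. A portfolio with slope $\beta$ has $\mathsf{VI}=1+\|\beta-b\|^2$.

Under the prior $b\sim\mathcal N(0,I)$, the posterior is Gaussian with covariance $(GG^T+I)^{-1}$. Its norm is $O_P(1/N)$ and its trace tends to $c/(\pi-c)$. By Anderson's inequality [22], among balls of a given radius the one centered at the posterior mean has the largest mass. Every rule thus has
$$\mathsf{VI}\ge\frac1{1-c/\pi}-o_P(1)$$
under the prior. Choose $\pi$ so that $1/(1-c/\pi)>T$, and for each $N$ choose $b$ at least as unfavorable as the average. This proves (b).

For (d), take $1/\kappa_0<\pi<c$ and $y=(\sqrt\tau g,\ \sqrt\tau b^Tg+s+g_0)$, whose maximal Sharpe ratio is $s$. If $w_M=0$, the Sharpe ratio is zero. Otherwise write $w=w_M(-\beta,1)$, so that
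$$|\mathsf{SR}(w)|=s\,(1+\pi\|\beta-b\|^2)^{-1/2}.$$
Under the same prior, the posterior covariance has the eigenvalue one with multiplicity $(c-\pi+o_P(1))N$. By Anderson's inequality, $\|\beta-b\|\to\infty$ in probability for every rule. Choosing $b$ as before proves (d).

### C. The lower bound for two-moment rules

Take $\pi>1/\kappa_0$ and put $\theta=1-c/\pi$. Then $\omega=\theta$ when $\tau=1$, and $\omega=1$ otherwise. Let $\varpi$ be an independent random sign, and define
$$z_1=\frac{\varpi\tau}{\sqrt\pi},\qquad z_2=\frac{\varpi(1-\tau)}{\sqrt{1-\pi}},\qquad f=\frac{\sqrt\theta z_1+z_2}{\sqrt{1+\theta}},\qquad f'=\frac{z_1-\sqrt\theta z_2}{\sqrt{1+\theta}} .$$
With $g\in\mathbb R^{M-2}$, set $x^0=(f',\sqrt\tau g)$ and $r=b^Tx^0+m+\varsigma f$. Then $\mathsf{VI}=1+\|\beta-b\|_0^2$, where $\|w\|_0^2=\mathbb E(w^Tx^0)^2$.

Regress $f$ on $(1,x^0)$, and call the slope $\hat e$. By (12), the intercept tends to zero and the coefficient of $f'$ tends to
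$$e_0=\frac{\mathbb E[\omega ff']}{\mathbb E[\omega f'^2]}=-\frac{1-\theta}{2\sqrt\theta}.$$
Up to $o_P(1)$ in norm, the remaining coefficients are $(GG^T)^{-1}Gu$, where $u$ lists $f_n-e_0f_n'$ over the periods with $\tau_n=1$. The squared entries of $u$ equal $(1+\theta)/(4\theta\pi)$, and $u$ is independent of $G$ given the $\tau_n$. Rotational invariance of $G$ and the facts in Appendix B give
$$1+\|\hat e\|_0^2\ \to\ 1+\frac{(1-\theta)^2}{4\theta}+\frac{1+\theta}{4\theta}\cdot\frac{1-\theta}\theta=\frac{(1+\theta)(1+\theta^2)}{4\theta^2}.$$
For $\pi$ close to $1/\kappa_0$, this limit exceeds $1/(4(1-\gamma)^2)$.

Now use the prior of Appendix B. The slope of a two-moment rule is the least-squares slope $b+\varsigma\hat e$ plus a possibly randomized function $\varphi$ of the sample moments. By (13), conditionally on the underlying sample, the values of $\varphi$ under the two signs can be coupled to agree with probability $1-o_P(1)$. The two errors are then $\varphi+\hat e$ and $\varphi-\hat e$, and at least one has norm at least $\|\hat e\|_0$. The average probability that $\mathsf{VI}\ge1+\|\hat e\|_0^2$ is thus at least $1/2-o(1)$. This proves (c). ∎
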